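\documentclass[aps,prl,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\id}{\openone}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\Pme}{P_{\rm me}}
\newcommand{\Pud}{P_{\rm ud}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{The Price of Certainty in Quantum Sequential Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many copies are needed to identify one of $M$ quantum states with
no possibility of error. Our main result concerns equiprobable states that are
pure or, more generally, maximally mixed on subspaces of a common dimension. If
a measurement on $n$ copies has mean error $\epsilon<1/2$, then a measurement on
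$2n$ copies never errs and is conclusive with probability at least
$(1-2\epsilon)^4$. The bound does not depend on $M$, the dimension or the rank,
and neither the factor $2$ nor the threshold $1/2$ can be improved. If the error
is at most $\epsilon$ under every hypothesis, a zero-error sequential test needs
at most $(2+O(\epsilon))n$ copies on average as $\epsilon\to0$. For an unequal
prior $\eta$ and fixed $\epsilon$, the largest possible overhead factor is of
order $1+\log M-H(\eta)$. For arbitrary mixed states we find the least mean
number of copies of a zero-error test under each hypothesis, and give one test
that is within a factor $16$ of all these minima. For pure states the factor
drops to $3$, and we characterize exactly which distributions of the stopping
time are attainable with zero error.
\end{abstract}

\maketitle

\paragraph{Introduction.}
There are two standard ways to identify a quantum state drawn from a known list.
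A minimum-error measurement always answers and is sometimes
wrong~\cite{Helstrom}. An unambiguous measurement is never wrong and is
sometimes inconclusive~\cite{IDP}. The second task looks far more fragile. It
requires exact orthogonality to every competing hypothesis, and a single linear
relation among the states can make it impossible~\cite{Chefles}.

Sequential analysis puts a common price on both tasks, namely the mean number of
copies requested before a verdict. Mart\'inez Vargas \emph{et al.}~\cite{MV}
developed this approach for two quantum hypotheses. For full-rank states the
mean grows as $\log(1/\epsilon)$ with the tolerated error $\epsilon$, and Li,
Tan and Tomamichel~\cite{LTT} showed that the two rates of Ref.~\cite{MV} are
attainable together. For two pure states, Ref.~\cite{MV} found that the mean
stays finite down to $\epsilon=0$.

Is certainty still cheap when there are many hypotheses? In learning and
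decoding problems the number $M$ of hypotheses is exponentially large, so a
cost that is finite but grows with $M$ says little. Optimal online measurements
are known for some triples of symmetric states~\cite{Sentis}. For arbitrary pure
states, P\'erez-Guijarro \emph{et al.}~\cite{PG} bound the zero-error mean from
both sides, with a gap that grows logarithmically with $M$. The familiar
comparison between the two tasks says that unambiguous discrimination is the
harder one~\cite{HB}. We are not aware of a general bound in the opposite
direction that is independent of $M$.

Here we prove such a bound. Call an ensemble \emph{flat} if $\rho_i=P_i/r$,
where the $P_i$ are projectors of a common rank $r$. Every ensemble of pure
states is flat. So are stabilizer code states of equal rank, and the coset
states of subgroups of equal order. Let $\Pme(n)$ and $\Pud(n)$ be the optimal
minimum-error and unambiguous success probabilities on $n$ copies, for equal
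priors. Clearly $\Pud(n)\le\Pme(n)$. We show that every flat ensemble satisfies
\begin{equation}\label{eq:main}
\Pud(2n)\ \ge\ \bigl(2\Pme(n)-1\bigr)^4\qquad\text{whenever }\Pme(n)>\tfrac12 .
\end{equation}
Doubling the number of copies therefore removes all errors, however many
hypotheses there are. We derive the consequences for sequential tests. We then
determine the zero-error cost of arbitrary states, flat or not, up to a
universal constant, which removes the logarithmic gap.

Doubling phenomena are known in group-theoretic settings. Aldous and
Diaconis~\cite{AD} bound the separation distance of a random walk at time $2n$
by its variation distance at time $n$. Sellke~\cite{Sellke} shows that the
tensor product of two representations contains every irreducible one if their
Plancherel measures sum to more than one. Equation~\eqref{eq:main} is an
analogue that needs no symmetry. With access to an oracle, errors can also be
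removed by amplitude amplification~\cite{EHK}, a tool that copies of a state do
not provide.

\paragraph{Sequential tests.}
Throughout, $\rho_1,\dots,\rho_M$ are $M\ge2$ states on a finite-dimensional
space $\mathcal H$. We use the model of Ref.~\cite{MV}. At each step an
instrument acts on a fresh copy and a quantum memory, and either announces a
verdict or continues. The event ``verdict $j$ by step $n$'' is described by an
operator $E_j^n\ge0$ on $\mathcal H^{\otimes n}$, with $\sum_jE_j^n\le\id$. The
test has \emph{zero error} if $\tr(E_j^n\rho_i^{\otimes n})=0$ for all $n$ and
all $i\ne j$. Under hypothesis $i$ the stopping time $N$ has mean
\begin{equation}
\mean N_i=\sum_{n\ge0}\Prob_i(N>n).
\end{equation}
We write $\mean N=\frac1M\sum_i\mean N_i$. An ensemble is \emph{symmetric} if a
group of unitaries permutes its states transitively. Logarithms are natural
unless a base is shown.

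\paragraph{From bounded error to zero error.}
The reason for \eqref{eq:main} is easiest to see for pure states and $n=1$. A
relation $\sum_ix_i\,\psi_i\otimes\psi_i=0$ with all $x_i\neq0$ would forbid
unambiguous discrimination of two copies. As a matrix equation it reads
$VXV^{T}=0$, where $V$ has columns $\psi_i$ and $X$ is diagonal and invertible.
Sylvester's inequality then gives $\operatorname{rank}V\le M/2$, so one copy
cannot be identified with probability above $1/2$.

Theorem~\ref{thm:double} of the Supplemental Material makes this argument
quantitative. By duality, every obstruction to unambiguous discrimination is an
approximate relation of the same kind, with matrix coefficients when $r>1$.
Operator scaling balances these coefficients, and singular values take the place
of the rank.

Two identical states show that the threshold $1/2$ is needed. The factor $2$ is
optimal already for products of qubit states (Sec.~\ref{sec:sharp}). Some
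assumption on the spectra is also needed, since full-rank states admit no
unambiguous verdict at all.

\paragraph{Mean number of copies.}
Suppose that $n$ copies from a flat ensemble give error at most $\epsilon<1/2$
under every hypothesis. Theorem~\ref{thm:seq} provides one zero-error test with
\begin{equation}\label{eq:seq}
\mean N\le2n\Bigl[1+\frac{32\epsilon}{(1-2\epsilon)^4}\Bigr],\qquad
\sum_i\eta_i\mean N_i\le C_\epsilon\,n\,\bigl[1+\log M-H(\eta)\bigr]
\end{equation}
for every prior $\eta$. Here $H$ is the Shannon entropy and $C_\epsilon$ depends
only on $\epsilon$. The entropy term cannot be reduced by more than a constant
factor. It appears when many unlikely hypotheses all leak a little probability
into one likely verdict. For pure states, the strong error condition of
Refs.~\cite{Slussarenko,MV} with equal priors excludes this effect and gives
$\mean N_i\le2n/(1-2\epsilon)^2$ for every $i$ (Theorem~\ref{thm:strong}).

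For a symmetric flat ensemble, let $N(\epsilon)$ be the infimum of $\mean N$
over all sequential tests with mean error at most $\epsilon<1/2$. Then
\begin{equation}\label{eq:flatcost}
N(\epsilon)\le N(0)\le\frac{128}{(1-2\epsilon)^5}\,N(\epsilon).
\end{equation}
For these ensembles the cost is thus the same, up to a universal constant, for
all error thresholds in $[0,1/3]$.

We mention two applications. Phase states of fixed degree $d\ge2$ on $m$ qubits
form a symmetric ensemble that can be learned with bounded error from
$O(m^{d-1})$ copies~\cite{ABDY}. Hence $O(m^{d-1})$ copies suffice on average
with zero error, although $\log M=\Theta(m^d)$. Next, a hidden subgroup drawn
uniformly from $M$ candidates of equal order, in any finite group, can be
identified with zero error from $2\log_2M+O(\log\log M)$ coset states on average
(Sec.~\ref{sec:arb}).

\paragraph{Ultimate limit for arbitrary states.}
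Let $\Pi_i^n$ project onto the sum of the supports of $\rho_j^{\otimes n}$,
$j\ne i$, and define
\begin{equation}\label{eq:L}
t_i(n)=\tr(\Pi_i^n\rho_i^{\otimes n}),\qquad t_i(0)=1,\qquad
L_i=\sum_{n\ge0}t_i(n).
\end{equation}
Bounding each continuation probability separately, as in Ref.~\cite{MV}, gives
$\mean N_i\ge L_i$ for every zero-error test. A test devoted to hypothesis $i$
attains this value.

For two classical hypotheses, the Wald--Wolfowitz theorem~\cite{WW} says that
one test minimizes both means. Reference~\cite{MV} observed that this fails for
two pure states. Theorem~\ref{thm:ww} shows that the conflict does not grow with
the number of hypotheses: a single zero-error test has
\begin{equation}\label{eq:ww}
L_i\le\mean N_i\le16L_i\qquad\text{for all }i .
\end{equation}
This test is optimal within a factor $16$ for the worst case and for every
prior. For pure states $16$ can be replaced by $3$, but not by any constant
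below $2$.

\paragraph{Exact solution for pure states.}
Let $G_{ij}=\braket{\psi_i}{\psi_j}$, and let $G^{\circ n}$ be the entrywise
power. Theorem~\ref{thm:exact} shows that given distributions of the stopping
time $N\geq1$ are attainable with zero error if and only if
\begin{equation}\label{eq:exact}
\operatorname{diag}\bigl(\Prob_i(N\le n)\bigr)\le G^{\circ n}
\qquad\text{for all }n .
\end{equation}
For each $n$ this is the known condition for one collective measurement on $n$
copies~\cite{DG}. The earlier attempts to stop impose no further constraint. For
a symmetric pure ensemble the optimal equal-prior and worst-case means both
equal
\begin{equation}\label{eq:sym}
\sum_{n\ge0}\bigl[1-\lambda_{\min}(G^{\circ n})\bigr].
\end{equation}
For two states with overlap $s$ this is the value $1/(1-s)$ of Ref.~\cite{MV}.

All our results count copies only. The measurements are collective and need not
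be computationally efficient. We do not claim that the exponent in
\eqref{eq:main} or the constants $3$ and $16$ are optimal.

\section*{Supplemental Material}

Section~\ref{sec:double} proves the doubling inequality \eqref{eq:main}, and
Sec.~\ref{sec:seq} derives \eqref{eq:seq} and \eqref{eq:flatcost} from it.
Section~\ref{sec:pure} treats pure states and Sec.~\ref{sec:arb} arbitrary
states. Section~\ref{sec:sharp} gives the matching examples.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace
and Hilbert--Schmidt norms. For a matrix $A$ with $R$ columns,
$s_1(A)\ge\dots\ge s_R(A)$ are the square roots of the eigenvalues of
$A^\dagger A$, zeros included.

\section{Proof of the doubling inequality}\label{sec:double}

\begin{theorem}\label{thm:double}
Let $\rho_1,\dots,\rho_M$ be a flat ensemble with equal priors. If a measurement
on $n$ copies has mean error at most $\epsilon<1/2$, then an unambiguous
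measurement on $2n$ copies has mean success probability at least
$(1-2\epsilon)^4$.
\end{theorem}

\begin{proof}
Tensor powers of a flat ensemble are flat, so we may take $n=1$. Write
$\rho_i=V_iV_i^\dagger/r$ with isometries $V_i:\mathbb C^r\to\mathcal H$. Put
$R=Mr$ and
\[
V=(V_1\ \cdots\ V_M),\qquad W=(V_1\otimes V_1\ \cdots\ V_M\otimes V_M).
\]
Blocks are always indexed by the hypotheses.

\emph{Step 1: duality.} Let $Q=\bigoplus_iQ_i$ satisfy $0\le Q\le W^\dagger W$.
Since $\|Q^{1/2}x\|\le\|Wx\|$ for all $x$, there is a contraction $K$ with
$KW=Q^{1/2}$. Let $J_j$ project onto block $j$ and set $E_j=K^\dagger J_jK$.
Then $\sum_jE_j\le\id$ and $W^\dagger E_jW=J_jQ$, so
\[
\tr(E_j\rho_i^{\otimes2})=\delta_{ij}\tr Q_i/r^2 .
\]
This measurement is unambiguous and has mean success probability $\tr Q/(rR)$.
Semidefinite duality (compare Ref.~\cite{ESH}) gives
\[
\max_Q\tr Q=\inf\bigl\{\tr(WZW^\dagger):\ Z\ge0,\ Z_{ii}\ge\id\
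\text{for all }i\bigr\}.
\]
There is no duality gap because $Z=2\id$ is strictly feasible. It remains to
show that every feasible $Z$ satisfies
\begin{equation}\label{eq:goal}
\tr(WZW^\dagger)\ge rR\,(1-2\epsilon)^4 .
\end{equation}

Decompose $Z=\sum_\mu\ket{z_\mu}\bra{z_\mu}$. Identify
$\mathbb C^r\otimes\mathbb C^r$ with the $r\times r$ matrices, so that
$A\otimes B$ acts as $X\mapsto AXB^T$. The two partial traces of the rank-one
operator associated with $X$ are then $XX^\dagger$ and $(X^\dagger X)^T$. Each
$z_\mu$ becomes a block-diagonal $R\times R$ matrix $X_\mu$, and
\[
\tr(WZW^\dagger)=\sum_\mu\|VX_\mu V^T\|_2^2 .
\]

\emph{Step 2: scaling.} Apply Lemma~\ref{lem:scale} below to each block
$Z_{ii}$. This gives positive definite matrices $\alpha=\bigoplus_i\alpha_i$ and
$\beta=\bigoplus_i\beta_i$, with $\tr\alpha\le R$ and $\tr\beta\le R$, such that
the block-diagonal matrices $Y_\mu=r^{-1/2}\alpha^{1/2}X_\mu(\beta^{1/2})^T$
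satisfy
\begin{equation}\label{eq:ds}
\sum_\mu Y_\mu Y_\mu^\dagger=\sum_\mu Y_\mu^\dagger Y_\mu=\id .
\end{equation}
Put $A=V\alpha^{-1/2}$ and $B=V\beta^{-1/2}$, so that
$VX_\mu V^T=\sqrt r\,AY_\mu B^T$. Let $\{e_k\}$ and $\{f_l\}$ be orthonormal
eigenbases of $A^\dagger A$ and $(B^\dagger B)^T$, in order of decreasing
eigenvalue, and let $S_{kl}=\sum_\mu|\bra{e_k}Y_\mu\ket{f_l}|^2$. By
\eqref{eq:ds} the $R\times R$ matrix $S$ is doubly stochastic. Moreover,
\begin{equation}\label{eq:spectral}
\tr(WZW^\dagger)=r\sum_{k,l}S_{kl}\,s_k(A)^2s_l(B)^2 .
\end{equation}

\emph{Step 3: singular values.} Let $c=\sqrt{1-2\epsilon}$.
Lemma~\ref{lem:shrink} below gives numbers $0\le x_k\le s_k(A)$ and
$0\le y_l\le s_l(B)$ such that the averages of $4cx_k-x_k^2$ over $k$ and of
$4cy_l-y_l^2$ over $l$ are both at least $4c^2(1-\epsilon)-c^4$. The inequality
$(x+y-2c)^2\ge0$ can be written as
\[
2xy\ge(4cx-x^2)+(4cy-y^2)-4c^2 .
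\]
Average it over the probability distribution $S_{kl}/R$, whose marginals are
uniform:
\[
\frac1R\sum_{k,l}S_{kl}\,x_ky_l\ \ge\ 4c^2(1-\epsilon)-c^4-2c^2=(1-2\epsilon)^2 .
\]
By Jensen's inequality, $\frac1R\sum_{k,l}S_{kl}x_k^2y_l^2\ge(1-2\epsilon)^4$.
Together with \eqref{eq:spectral} this proves \eqref{eq:goal}.
\end{proof}

The first lemma is the operator scaling normal form~\cite{scaling} together with
a trace bound.

\begin{lemma}\label{lem:scale}
Let $Z\ge\id$ act on $\mathbb C^r\otimes\mathbb C^r$. There are positive
definite $\alpha,\beta$ with $\tr\alpha=\tr\beta\le r$ such that both partial
traces of $\tilde Z=(\alpha\otimes\beta)^{1/2}Z(\alpha\otimes\beta)^{1/2}$ equal
$r\id$.
\end{lemma}

\begin{proof}
Minimize $\tr[Z(\alpha\otimes\beta)]$ over positive definite $\alpha,\beta$ of
determinant one. The objective is at least $\tr\alpha\,\tr\beta$, and both
traces are at least $r$. The sublevel sets are therefore compact and a minimizer
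exists. For traceless Hermitian $h$, the variation
$\alpha\to\alpha^{1/2}e^{th}\alpha^{1/2}$ preserves the determinant, so
$\tr[\tilde Z(h\otimes\id)]=0$ at the minimizer. The same holds for $\beta$.
Hence both partial traces of $\tilde Z$ are multiples of the identity, and the
multiples agree because the traces do. Multiply $\alpha$ and $\beta$ by positive
scalars so that this multiple is $r$ and $\tr\alpha=\tr\beta$. Then
$r^2=\tr\tilde Z\ge\tr\alpha\,\tr\beta$.
\end{proof}

The second lemma is the only place where the bounded-error measurement is used.

\begin{lemma}\label{lem:shrink}
Let $V$ and $R$ be as above, and suppose that a POVM $\{F_i\}$ identifies one
copy with mean error at most $\epsilon$. Let $\alpha>0$ be block diagonal with
$\tr\alpha\le R$, and let $c>0$. Then there are numbers
$0\le x_k\le s_k(V\alpha^{-1/2})$ with
\[
\frac1R\sum_{k=1}^R(4cx_k-x_k^2)\ge4c^2(1-\epsilon)-c^4 .
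\]
\end{lemma}

\begin{proof}
Let $a_i=(V_i^\dagger F_iV_i)^{1/2}$ and $a=\bigoplus_ia_i$. Then $0\le a\le\id$
and $\|a\|_2^2\ge R(1-\epsilon)$. The polar decomposition gives contractions
$U_i$ with $U_i^\dagger F_i^{1/2}V_i=a_i$. Let
$\Lambda:\mathcal H\to\mathbb C^R$ have block rows $U_i^\dagger F_i^{1/2}$. Then
$\Lambda^\dagger\Lambda\le\sum_iF_i=\id$, and the diagonal blocks of $\Lambda V$
are the $a_i$.

By functional calculus, define the block-diagonal matrices
\[
f=\min\Bigl\{1,\frac1{2c\sqrt\alpha}\Bigr\},\qquad b=2c\,fa,
\]
and set $x_k=s_k(Vb)$. Since $\|\alpha^{1/2}b\|\le1$, we have
$x_k\le s_k(V\alpha^{-1/2})$. Since $b$ is block diagonal and the diagonal
blocks of $V^\dagger V$ are identities,
\[
\sum_kx_k=\|Vb\|_1\ge\operatorname{Re}\tr(\Lambda Vb)=\operatorname{Re}\tr(ab),
\qquad\sum_kx_k^2=\|b\|_2^2 .
\]
It follows that
\[
\sum_k(4cx_k-x_k^2)\ge4c^2\|a\|_2^2-\|b-2ca\|_2^2 .
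\]
For $u>0$ we have $1-1/(2u)\le u/2$, so $0\le\id-f\le c\sqrt\alpha/2$, and these
matrices commute. Therefore
\[
\|b-2ca\|_2^2=4c^2\|(\id-f)a\|_2^2\le4c^2\tr(\id-f)^2\le c^4\tr\alpha\le c^4R .
\qedhere
\]
\end{proof}

\section{Sequential tests for flat ensembles}\label{sec:seq}

\begin{theorem}\label{thm:seq}
Let the ensemble be flat and let $\epsilon<1/2$.

(a) If a measurement on $n$ copies has error at most $\epsilon$ under every
hypothesis, then one zero-error test satisfies \eqref{eq:seq} for all priors
$\eta$.

(b) If the ensemble is symmetric and a measurement on $n$ copies has mean error
at most $\epsilon$, then a zero-error test has $\mean N_i\le2n/(1-2\epsilon)^4$
for all $i$. Every symmetric flat ensemble satisfies \eqref{eq:flatcost}.
\end{theorem}

\begin{proof}
(a) Let $\gamma=4\epsilon(1-\epsilon)=1-(1-2\epsilon)^2$. A majority vote over
$2k-1$ repetitions of the measurement errs with probability at most
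\[
\sum_{j\ge k}\binom{2k-1}{j}\epsilon^j(1-\epsilon)^{2k-1-j}
\le2^{2k-2}\epsilon^k(1-\epsilon)^{k-1}=\epsilon\gamma^{k-1}.
\]
By Theorem~\ref{thm:double}, there is an unambiguous measurement on $2n(2k-1)$
copies that is inconclusive with probability at most $8\epsilon\gamma^{k-1}$
under equal priors. Perform these measurements on fresh copies for
$k=1,2,4,8,\dots$, and stop at the first conclusive outcome. Round $2k$ uses
fewer than $8nk$ copies and is reached only if round $k$ is inconclusive. Hence
\[
\mean N\le2n+64n\epsilon\sum_{k\ge1}k\gamma^{k-1}
=2n\Bigl[1+\frac{32\epsilon}{(1-2\epsilon)^4}\Bigr].
\]

Let $\kappa$ be the value of $k$ in the last round, so that $N\le8n\kappa$. Put
$\lambda=(1-\gamma)/4$, so that $\gamma\le e^{-4\lambda}$. Under equal priors,
\[
\mean{e^{\lambda\kappa}}\le e^\lambda+8\epsilon\sum_{k\ge1}e^{2\lambda k}
\gamma^{k-1}=:C<\infty,
\]
where $C$ depends only on $\epsilon$. The joint laws of $(i,\kappa)$ under
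$\eta$ and under equal priors have relative entropy $\log M-H(\eta)$. The Gibbs
variational inequality gives
\[
\lambda\sum_i\eta_i\mean\kappa_i\le\log M-H(\eta)+\log C,
\]
which is the second bound.

(b) Choose a uniformly random permutation among those induced by the symmetry
group. Apply a unitary that implements it to every copy, measure, and undo the
permutation on the verdict. This makes the success probability in
Theorem~\ref{thm:double} at least $(1-2\epsilon)^4$ under every hypothesis.
Independent repetition until success gives the stated mean.

Finally, take any sequential test with mean error at most $\epsilon$ and finite
$\mean N$. Force it to guess after $n=\lfloor4\mean N/(1-2\epsilon)\rfloor$
copies. By Markov's inequality the resulting error $\epsilon'$ is at most
$\epsilon+(1-2\epsilon)/4$, so $1-2\epsilon'\ge(1-2\epsilon)/2$. Thus
$N(0)\le32n/(1-2\epsilon)^4$, which gives \eqref{eq:flatcost}.
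\end{proof}

\section{Zero-error tests for pure states}\label{sec:pure}

Let $\rho_i=\ket{\psi_i}\bra{\psi_i}$, and let $G^{\circ0}$ be the matrix of all
ones. The construction below stores the copies in an $M$-dimensional memory, as
in Ref.~\cite{BCZ}, and extracts verdicts along the way. It is a quantum
counterpart of the optimal strong uniform times of Ref.~\cite{AD}.

\begin{theorem}\label{thm:exact}
Let $0=D_0\le D_1\le\cdots$ be diagonal $M\times M$ matrices. There is a
zero-error test for the pure states $\psi_i$ with $\Prob_i(N\le n)=(D_n)_{ii}$
for all $i,n$ if and only if $D_n\le G^{\circ n}$ for all $n$. A quantum memory
of dimension $M$ suffices.
\end{theorem}

\begin{proof}
Zero error means that $E_j^n\psi_i^{\otimes n}=0$ for $i\ne j$. The matrix
elements of the positive operator $\id-\sum_jE_j^n$ between the vectors
$\psi_i^{\otimes n}$ therefore form the matrix $G^{\circ n}-D_n$. This proves
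necessity.

Conversely, choose vectors $\chi_i^n\in\mathbb C^M$ with Gram matrix
$G^{\circ n}-D_n$. For $n=0$ they all equal one unit vector, which is the
initial state of the memory. Since $G$ has unit diagonal, the vectors
$\chi_i^n\otimes\psi_i$ have Gram matrix $G^{\circ(n+1)}-D_n$. Hence
\[
\chi_i^n\otimes\psi_i\ \longmapsto\
\chi_i^{n+1}\oplus(D_{n+1}-D_n)^{1/2}\ket i\ \in\ \mathbb C^M\oplus\mathbb C^M
\]
defines an isometry on their span. At step $n+1$, apply this isometry and
measure which summand the state lies in. Continue on the first summand. On the
second, measure the basis $\{\ket i\}$ and announce the result. Complete the
instrument arbitrarily on the orthogonal complement of the span. By induction,
under hypothesis $i$ the unnormalized memory after $n$ continuations is
$\chi_i^n$, and only verdict $i$ can occur. Thus
$\Prob_i(N>n)=\|\chi_i^n\|^2=1-(D_n)_{ii}$.
\end{proof}

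By the Schur product theorem, $\lambda_{\min}(G^{\circ n})$ is nondecreasing in
$n$, so $D_n=\lambda_{\min}(G^{\circ n})\id$ is attainable. For a symmetric
ensemble, the randomization of Sec.~\ref{sec:seq} makes every $D_n$ a multiple
of the identity without changing $\mean N$. No larger multiple is allowed, which
proves \eqref{eq:sym}.

The next result bounds the mean under every hypothesis without assuming
symmetry.

\begin{theorem}\label{thm:strong}
Let $\{F_j\}$ be a measurement on $n$ copies of pure states, with outcome
probabilities $P(j|i)$, and let $\epsilon<1/2$. Suppose that for every $j$ we
have $P(j|j)\ge1-\epsilon$ and the equal-prior strong error condition
$P(j|j)\ge(1-\epsilon)\sum_iP(j|i)$. Then a zero-error test has
$\mean N_i\le2n/(1-2\epsilon)^2$ for all $i$.
\end{theorem}

\begin{proof}
Put $\phi_i=\psi_i^{\otimes n}$ and $u_j=\sqrt{1-\epsilon}\,F_j\phi_j/P(j|j)$.
By the Cauchy--Schwarz inequality,
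\[
\ket{u_j}\bra{u_j}\le\frac{1-\epsilon}{P(j|j)}F_j\le F_j .
\]
The matrix $B_{ji}=\braket{u_j}{\phi_i}^2$ has diagonal entries $1-\epsilon$.
The absolute values of its off-diagonal entries sum to at most $\epsilon$ in
each column by the first assumption, and in each row by the second. The
off-diagonal part thus has norm at most $\epsilon$, and
$B^\dagger B\ge(1-2\epsilon)^2\id$. Since
$\sum_j(\ket{u_j}\bra{u_j})^{\otimes2}\le\id$, we also have
$G^{\circ2n}\ge B^\dagger B$. By Theorem~\ref{thm:exact}, an unambiguous
measurement on $2n$ copies succeeds with probability $(1-2\epsilon)^2$ under
every hypothesis. Repeat it until it succeeds.
\end{proof}

\section{One test for all hypotheses}\label{sec:arb}

\begin{theorem}\label{thm:ww}
For arbitrary states, the minimum of $\mean N_i$ over zero-error tests is the
quantity $L_i\in[1,\infty]$ of Eq.~\eqref{eq:L}. One zero-error test has
$\mean N_i\le16L_i$ for all $i$. If the states are pure, one zero-error test has
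$\mean N_i\le3L_i$ for all $i$.
\end{theorem}

\begin{proof}
Zero error forces $E_i^n\le\id-\Pi_i^n$, so $\Prob_i(N>n)\ge t_i(n)$. The
definition of the projectors gives $\Pi_i^{n+m}\le\Pi_i^n\otimes\Pi_i^m$. Hence
$t_i$ is nonincreasing and $t_i(2n)\le t_i(n)^2$. The projectors are also
nested. Measuring $\{\Pi_i^n,\id-\Pi_i^n\}$ at step $n$ and announcing $i$ on
the second outcome therefore attains $L_i$.

To serve all hypotheses, we guess on $n$ copies and verify on $n$ more. Let
$\{F_i^n\}$ be the square-root measurement for the states $\rho_i^{\otimes n}$.
Lemma~\ref{lem:pgm} below, with $E=\id-\Pi_i^n$, gives
$\tr(F_i^n\rho_i^{\otimes n})\ge1-t_i(n)$. The operators
$F_i^n\otimes(\id-\Pi_i^n)$ sum to at most $\id$. They define an unambiguous
measurement on $2n$ copies with success probability at least $[1-t_i(n)]^2$
under hypothesis $i$. Running it on fresh copies for $n=1,2,4,\dots$ gives
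\[
\mean N_i\le2+\sum_{k\ge0}2^{k+2}\cdot2t_i(2^k)
\le2+16\sum_{n\ge1}t_i(n)\le16L_i .
\]

For pure states, the existence of these measurements shows that
$D_{2n}=D_{2n+1}=\operatorname{diag}\bigl([1-t_i(n)]^2\bigr)$ satisfies the
conditions of Theorem~\ref{thm:exact}. The resulting test has
\[
\mean N_i=2\sum_{n\ge0}\bigl[2t_i(n)-t_i(n)^2\bigr].
\]
If $L_i$ is finite, this is at most $4L_i-2\sum_{n\ge0}t_i(2n)\le3L_i$, because
$t_i$ is nonincreasing. Otherwise there is nothing to prove.
\end{proof}

The following estimate is a standard use of the Cauchy--Schwarz argument of
Ref.~\cite{BK}.

\begin{lemma}\label{lem:pgm}
Let $\Sigma=\sum_j\rho_j$ and $F_i=\Sigma^{-1/2}\rho_i\Sigma^{-1/2}$, with
inverses taken on the support. For every $0\le E\le\id$,
\[
[\tr(E\rho_i)]^2\le\tr(F_i\rho_i)\,\sum_j\tr(E\rho_j).
\]
\end{lemma}

\begin{proof}
The number $\tr(E\rho_i)$ is the Hilbert--Schmidt product of
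$\Sigma^{-1/4}\rho_i\Sigma^{-1/4}$ and $\Sigma^{1/4}E\Sigma^{1/4}$. Their
squared norms are $\tr(F_i\rho_i)$ and
$\tr(E\Sigma^{1/2}E\Sigma^{1/2})\le\tr(E\Sigma)$.
\end{proof}

This lemma also completes the hidden subgroup example. The coset state $\rho_i$
of a subgroup $H_i$ is proportional to the projector
$P_i=|H_i|^{-1}\sum_{h\in H_i}U_h$, where $U$ is the right regular
representation. Distinct subgroups of equal order give a flat ensemble with
$\tr(P_i\rho_j)=|H_i\cap H_j|/|H_i|\le1/2$ for $i\neq j$. Taking
$E=P_i^{\otimes n}$ shows that the error on $n$ copies is at most $M2^{-n}$
under every hypothesis. For large $M$, apply \eqref{eq:seq} with
$n=\lceil\log_2M+\log_2\log_2M\rceil$ and $\epsilon=1/\log_2M$.

\section{Sharpness of the bounds}\label{sec:sharp}

\subsection{The factor two}

Take $m=4^\ell$ qubits, each in one of two pure states with overlap $1/2$. This
gives $M=2^m$ product states. On $n$ copies, the Helstrom measurement for each
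qubit errs with probability at most $4^{-n}$. For any $\epsilon>0$, therefore,
$n=\ell+\lceil\log_4(1/\epsilon)\rceil$ copies give error at most $\epsilon$
under every hypothesis.

The Gram matrix of $k$ copies is
\[
G^{\circ k}=\begin{pmatrix}1&2^{-k}\\2^{-k}&1\end{pmatrix}^{\otimes m}.
\]
Testing \eqref{eq:exact} on the vector $(1,-1)^{\otimes m}$ gives
\[
\Pud(k)\le(1-2^{-k})^m\le\exp(-2^{2\ell-k}).
\]
For fixed $\epsilon$ and $\delta\in(0,1)$, it follows that
$\Pud(\lfloor(2-\delta)n\rfloor)\to0$ as $\ell\to\infty$. Summing over
$k<2\ell$, every zero-error test has $\mean N\ge2\ell-1=(2-o(1))n$. The factor
$2$ in \eqref{eq:main} and \eqref{eq:seq} cannot be lowered, however small the
fixed error $\epsilon>0$ is.

\subsection{The dependence on the prior}

Fix $0<\epsilon<1/2$. Let $\psi_M=\ket M$ and
$\psi_i=\sqrt{1-\epsilon}\,\ket i+\sqrt\epsilon\,\ket M$ for $i<M$. Measuring
one copy in the standard basis gives error at most $\epsilon$ under every
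hypothesis. The vectors $\psi_i^{\otimes n}-\epsilon^{n/2}\psi_M^{\otimes n}$,
$i<M$, are mutually orthogonal and have norm at most one. Averaging them shows
that the squared distance from $\psi_M^{\otimes n}$ to the span of the other
states satisfies
\[
1-t_M(n)\le\frac{\epsilon^{-n}}{M-1}.
\]
Summing over $n\le\log(M-1)/\log(1/\epsilon)$ gives
\[
L_M\ge\frac{\log(M-1)}{\log(1/\epsilon)}-2 .
\]
Let $\eta$ give weight $q$ to $\psi_M$ and equal weights to the other states.
Every zero-error test has $\sum_i\eta_i\mean N_i\ge\max\{1,qL_M\}$, while
$\log M-H(\eta)\le q\log M+1$. As $q$ runs from $1/M$ to $1$, the quantity
$\log M-H(\eta)$ takes every value in $[0,\log M]$. The second bound in
\eqref{eq:seq} is thus tight over this whole range, up to a factor that depends
only on $\epsilon$.

\subsection{Simultaneous optimality}

Two pure states with overlap $s<1$ have $t_i(n)=s^{2n}$ and $L_i=1/(1-s^2)$. By
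\eqref{eq:sym}, every zero-error test has $\max_i\mean N_i\ge1/(1-s)$. The ratio
$1+s$ tends to $2$ as $s\to1$, so no constant below $2$ is possible in
Theorem~\ref{thm:ww}.

\end{document}
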